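# Minimum-Cost Shortest-Path Interdiction with Additive Upgrade Costs on Trees and Series–Parallel Graphs: A Near-Linear-Time Approximation Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest-path interdiction by upgrading is easy on trees under the weighted $l_\infty$ norm, but it is NP-hard under the weighted Hamming distance. We study it on two-terminal series–parallel graphs with $m$ edges, where each edge has an arbitrary finite list of (cost, length) options and costs are added. Our deterministic algorithm reaches the required distance, with no violation, at cost at most $1+\varepsilon$ times the optimum. For $k$ options in total it uses $\tilde O(k+m/\varepsilon^3)$ arithmetic operations, regardless of the magnitudes of the data. It also handles edge or node upgrades on trees. Standard rounding takes at least quadratic time for these problems. For double interdiction on trees with Hamming costs, we obtain a near-linear scheme that relaxes only the sum constraint, and we show that no fully polynomial scheme meets both constraints unless P = NP. Under the same assumption, our main result does not extend to ladder graphs.

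**Keywords:** network interdiction problem; upgrading edges; upgrading nodes; shortest path; series–parallel graph; approximation scheme

**MSC:** 90C27; 68W25

## 1. Introduction

In a network interdiction problem, an attacker spends resources to make a network worse for its user. Corley and Sha [2] considered an attacker who deletes edges in order to lengthen a shortest path. On general graphs this problem is NP-hard [3] and hard to approximate [4]. In the upgrading model, the attacker pays to lengthen edges instead.

Let $G=(V,E)$ be a graph with terminals $s,t$ and $m$ edges. Each edge $e$ has a finite list $O_e$ of pairs (cost, length) of nonnegative reals, including the free option $(0,w(e))$. Put $k=\sum_e|O_e|$. The minimum-cost shortest-path interdiction problem is

$$
(\mathrm{MCSPI})\qquad \min\sum_{e\in E}z_e\quad\text{s.t.}\quad \operatorname{dist}_{\bar w}(s,t)\ge D,\qquad (z_e,\bar w(e))\in O_e\ \ (e\in E).
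$$

The maximum shortest-path interdiction problem (MSPI) maximizes $\operatorname{dist}_{\bar w}(s,t)$ subject to $\sum_e z_e\le M$.

The weighted Hamming distance is the case $O_e=\{(0,w(e)),(c(e),u(e))\}$. In MCSPI, deleting an edge amounts to an option of length $D$. Identifying the leaves of a rooted tree gives a two-terminal series–parallel graph whose $s$–$t$ distance is the shortest root–leaf distance. On trees we also consider *node upgrades*: paying $c(v)$ changes $w(e)$ to $u(e)$ on all edges from $v$ to its children.

Zhang and Li [1] solved the minimum-cost problem on $n$-node trees under the weighted $l_\infty$ norm in $O(n\log n)$ time. They obtained the same bound for a double interdiction problem, which also constrains the sum of the root–leaf distances. They noted that their method may not carry over to other norms, and they proposed series–parallel graphs and node upgrades for further study.

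On trees, the weighted $l_1$ problem has an $O(n^2)$ algorithm [5], and the weighted Hamming problem is NP-hard [6]. For unit costs and budget $K$, the algorithms of [6,7] were improved to $O(nK)$ by Zhang et al. [8], who also treated node upgrades. Li et al. [9] proved NP-hardness for double interdiction with combined $l_\infty$ and Hamming constraints. Bazgan et al. [10] gave a pseudo-polynomial algorithm for edge deletion on series–parallel graphs.

Knapsack-style rounding [11] turns the natural dynamic programs into fully polynomial-time approximation schemes (FPTASs). These take $\tilde O(n^2/\varepsilon)$ time on trees with Hamming costs and $\tilde O(k+m^3/\varepsilon^2)$ time on series–parallel graphs. We know of no earlier subquadratic scheme, even for fixed $\varepsilon$. This paper gives a near-linear one. Table 1 lists the results.

**Table 1.** Earlier and new bounds. The negative results assume P ≠ NP.

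| Problem | Costs | Earlier | This paper |
|---|---|---|---|
| Trees, edge or node upgrades | weighted Hamming | $\tilde O(n^2/\varepsilon)$ by rounding | $\tilde O(n/\varepsilon^3)$, Theorem 3 |
| Series–parallel graphs | option lists | $\tilde O(k+m^3/\varepsilon^2)$ by rounding | $\tilde O(k+m/\varepsilon^3)$, Theorem 3 |
| Double interdiction on trees | weighted Hamming | NP-hard [6,9] | $\tilde O(n/\varepsilon^6)$ with the sum relaxed; no FPTAS with both constraints exact; Theorems 4 and 5 |
| Series–parallel graphs, exact, polynomially bounded integer lengths | positive integer Hamming costs of total $C$ | $O(C^2)$ by dynamic programming | $C^{2-\Omega(1)}$, Theorem 6 |
| Ladders | unit Hamming | | no FPTAS, Theorem 7 |

Several of our tools are known. Geometric classes of costs come from approximate Pareto sets [12], and they give fast approximate dynamic programs of small depth [13]. Deep trees can be balanced by tree contraction [14] or by heavy paths [15]. Divide and conquer along such paths was used for tree sparsity in [16,17].

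These tools leave one obstacle. After balancing, a piece of the network has a hole, and it transforms the distance $y$ across the hole into $\min\{h,x+y\}$. Since $D$ must be reached exactly, neither $h$ nor $x$ may be rounded. Small approximate Pareto sets can be exact in one criterion [18], but in general not in two. Our main observation is that here they can be. Once we fix the place where $h$ is attained, the parts before and after it can be optimized separately, each for a single criterion.

Throughout, $0<\varepsilon\le1$, logarithms are binary, and time counts arithmetic operations and comparisons. The notation $\tilde O$ hides powers of $\log((k+m)/\varepsilon)$, or of $\log C$ in Section 5. Series–parallel always means two-terminal series–parallel with terminals $s,t$.

Section 2 solves the problem on a chain. Section 3 treats trees and series–parallel graphs, and Section 4 treats double interdiction. Section 5 considers exact solutions and ladders. Section 6 concludes.

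## 2. Solving the Problem on a Chain

For later use in Section 4, we let costs be vectors in $\{0,\dots,W\}^d$, where $W\ge2$ and $d$ is a constant. Fix $\delta\in[0,1]$.

**Definition 1.** Two cost vectors are *$j$-close* if, in every coordinate, each is at most $(1+\delta)^j$ times the other.

We use two immediate facts.

- If $z_1,z_1'$ are $j$-close and $z_2,z_2'$ are $j$-close, then $z_1+z_2$ and $z_1'+z_2'$ are $j$-close.
- If $z,z'$ are $i$-close and $z',z''$ are $j$-close, then $z,z''$ are $(i+j)$-close.

For $\delta>0$, divide each coordinate into $\{0\}$ and the intervals $[(1+\delta)^i,(1+\delta)^{i+1})$, $i\ge0$. This divides the cost vectors into $\rho=O((\delta^{-1}\log W)^d)$ *classes*. For $\delta=0$, each vector forms its own class and $\rho=(W+1)^d$. Vectors in one class are 1-close, and the class of a vector is found by binary search.

A *triple* $\tau=(z,h,x)$ consists of a cost $z(\tau)$, a real *cap* $h(\tau)$ and a real *length* $x(\tau)$. It stands for the map $y\mapsto\min\{h,x+y\}$, bought at cost $z$. Composition gives the associative product

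$$
(z,h,x)(z',h',x')=(z+z',\ \min\{h,x+h'\},\ x+x'). \tag{1}
$$

The empty product is $\mathbf 1=(0,+\infty,0)$. All other triples are finite.

A *chain* consists of nonempty lists $S_1,\dots,S_L$ of triples, of total size $N$. For an interval $I=[a,b]$, let $P_I=S_a\cdots S_b$ be the set of products with one factor from each list. We assume that their costs are at most $W$ in each coordinate. Every computed product keeps pointers to its factors.

**Definition 2.** A subset $Q\subseteq P$ is a *$j$-cover* of $P$ if every $\tau\in P$ has some $\tau'\in Q$ of $j$-close cost with

$$
h(\tau')\ge h(\tau)\qquad\text{and}\qquad x(\tau')\ge x(\tau).
$$

If only the first inequality is required, we speak of a *$j$-cover in $h$*. A *$j$-cover in $x$* is defined likewise.

To *thin a set in $h$* is to keep one element of largest cap from each class. The result is a 1-cover in $h$ with at most $\rho$ elements. Thinning in $x$ is analogous.

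A *pivot* of $I=[a,b]$ is an element $p\in S_i$ together with its position $i\in I$. Put $g(p)=h(p)-x(p)$ and define

$$
A_I(p)=S_a\cdots S_{i-1}\{p\},\qquad
R_I(p)=\{\sigma\in S_{i+1}\cdots S_b:\ h(\sigma)\ge g(p)\}.
$$

**Lemma 1.** *Every $\tau\in P_I$ can be written as $\pi\sigma$, with $\pi\in A_I(p)$ and $\sigma\in R_I(p)$ for some pivot $p$, so that the following holds. If $\pi'\in A_I(p)$ and $\sigma'\in R_I(p)$ satisfy $h(\pi')\ge h(\pi)$ and $x(\sigma')\ge x(\sigma)$, then*

$$
h(\pi'\sigma')\ge h(\tau)\qquad\text{and}\qquad x(\pi'\sigma')\ge x(\tau).
$$

**Proof.** Write $\tau=p_a\cdots p_b$. By (1),

$$
h(\tau)=\min_{a\le i\le b}\bigl(x(p_a)+\dots+x(p_{i-1})+h(p_i)\bigr). \tag{2}
$$

Choose $i$ attaining this minimum. Put $p=p_i$, $\pi=p_a\cdots p_i$ and $\sigma=p_{i+1}\cdots p_b$. Then

$$
h(\tau)=h(\pi)=x(\pi)+g(p). \tag{3}
$$

Since $h(\tau)\le x(\pi)+h(\sigma)$, we have $h(\sigma)\ge g(p)$. Thus $\sigma\in R_I(p)$.

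The product $\pi'$ also ends in $p$, so (2) applied to $\pi'$ gives

$$
h(\pi')\le x(\pi')+g(p). \tag{4}
$$

From (3), (4) and $h(\pi')\ge h(\pi)$ we get $x(\pi')\ge x(\pi)$. Hence $x(\pi'\sigma')\ge x(\tau)$.

Finally, $x(\pi')+h(\sigma')\ge x(\pi')+g(p)\ge h(\pi')$. Therefore $h(\pi'\sigma')=h(\pi')\ge h(\tau)$. □

**Lemma 2.** *Suppose that, for every pivot $p$ of $I$, the set $\hat A_I(p)$ is a $j$-cover in $h$ of $A_I(p)$, and $\hat R_I(p)$ is a $j$-cover in $x$ of $R_I(p)$. Then*

$$
Q_I=\bigcup_p\hat A_I(p)\,\hat R_I(p) \tag{5}
$$

*is a $j$-cover of $P_I$.*

**Proof.** Factor $\tau=\pi\sigma$ as in Lemma 1, and take covering elements $\pi'$ and $\sigma'$. The cost of $\pi'\sigma'$ is $j$-close to that of $\tau$, and Lemma 1 gives both inequalities. □

The following algorithm builds the small covers for an interval from the sets (5) of its two halves.

> **Algorithm 1.** Cover$(I)$
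>
> **Output:** $\hat A_I(p)$ and $\hat R_I(p)$ for all pivots $p$ of $I$, and $Q_I$.
>
> 1. If $I=\{i\}$, return $\hat A_I(p)=\{p\}$ and $\hat R_I(p)=\{\mathbf 1\}$ for $p\in S_i$, and $Q_I=S_i$.
> 2. Split $I$ into a left half $I_1$ and a right half $I_2$. Call Cover on both.
> 3. For every pivot $p$ of $I_1$, put $\hat A_I(p)=\hat A_{I_1}(p)$. For each $\sigma\in\hat R_{I_1}(p)$ and each class, consider the triples $\tau\in Q_{I_2}$ of that class with $x(\sigma)+h(\tau)\ge g(p)$. If there are any, take one of largest length and record $\sigma\tau$. Thin the recorded products in $x$ to obtain $\hat R_I(p)$.
> 4. For every pivot $p$ of $I_2$, put $\hat R_I(p)=\hat R_{I_2}(p)$. For each $\pi\in\hat A_{I_2}(p)$ and each class occurring in $Q_{I_1}$, take a triple $\tau\in Q_{I_1}$ of that class maximizing $\min\{h(\tau),x(\tau)+h(\pi)\}$, and record $\tau\pi$. Thin the recorded products in $h$ to obtain $\hat A_I(p)$.
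> 5. Form $Q_I$ by (5).

**Theorem 1.** *Algorithm 1 computes a $2\lceil\log L\rceil$-cover of $S_1\cdots S_L$ with at most $N\rho^2$ elements. It takes $O(N\rho^2\log(2N\rho)\log(2L))$ time.*

**Proof.** (1) We show by induction on $\lambda=\lceil\log|I|\rceil$ that the hypotheses of Lemma 2 hold with $j=2\lambda$. The case $\lambda=0$ is clear. Let $\lambda\ge1$. By induction and Lemma 2, all sets returned for the two halves are $(2\lambda-2)$-covers of their respective kinds.

Let $p$ be a pivot of $I_1$. Then $A_I(p)=A_{I_1}(p)$, and (1) gives

$$
R_I(p)=\{\sigma\tau:\ \sigma\in R_{I_1}(p),\ \tau\in P_{I_2},\ x(\sigma)+h(\tau)\ge g(p)\}.
$$

So Step 3 records only elements of $R_I(p)$. Given $\sigma\tau\in R_I(p)$, take covering elements $\sigma'\in\hat R_{I_1}(p)$ and $\tau'\in Q_{I_2}$. They satisfy $x(\sigma')+h(\tau')\ge g(p)$. For $\sigma'$ and the class of $\tau'$, Step 3 therefore records some $\sigma'\tau''$ with $x(\tau'')\ge x(\tau')$. Its length is at least $x(\sigma\tau)$, and its cost is $(2\lambda-1)$-close to that of $\sigma\tau$. Thinning yields a $2\lambda$-cover in $x$.

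Let $p$ be a pivot of $I_2$. Then $R_I(p)=R_{I_2}(p)$ and $A_I(p)=P_{I_1}A_{I_2}(p)$. Given $\tau\pi\in A_I(p)$, take covering elements $\tau'\in Q_{I_1}$ and $\pi'\in\hat A_{I_2}(p)$. By (1), $h(\tau'\pi')\ge h(\tau\pi)$. For $\pi'$ and the class of $\tau'$, Step 4 records a product with at least this cap. Its cost is $(2\lambda-1)$-close to that of $\tau\pi$. Thinning yields a $2\lambda$-cover in $h$.

(2) If $I$ has $N_I$ pivots, then $|Q_I|\le N_I\rho^2$. To prepare for the searches in Steps 3 and 4, sort each class of $Q_I$ and discard duplicates and dominated triples with respect to $(h,x)$. In the remaining list, $h$ increases and $x$ decreases.

A search in Step 3 asks for the first entry whose cap reaches a given number. A search in Step 4 maximizes $\min\{h,x+y\}$ for a given $y$. Since $h-x$ increases along the list, the optimum is the last entry with $h-x\le y$ or the first entry with $h-x>y$. Both are binary searches.

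Each pivot causes at most $\rho^2$ searches. The call for $I$ thus takes $O(N_I\rho^2\log(2N\rho))$ time apart from recursion. On each level of the recursion the numbers $N_I$ sum to at most $N$. □

## 3. Solving the Problems MCSPI and MSPI

We treat edge upgrades and node upgrades in one model.

**Definition 3.** An *upgrade formula* is a rooted tree with three kinds of nodes.

- A *leaf* has a list of options (cost, length). Its value is the chosen length.
- A *sum node* has two children. Its value is the sum of their values.
- A *min node* has children $v_1,\dots,v_r$ and a list of options. An option consists of a cost and offsets $a_1,\dots,a_r$. The value of the node is $\min_i(a_i+\operatorname{value}(v_i))$.

All lists are nonempty, costs are nonnegative, and lengths and offsets are arbitrary reals. A *plan* chooses one option from each list. Its cost is the sum of the chosen costs, and its value is the value of the root. The *size* $m\ge2$ bounds the number of nodes and offsets, and $k$ is the number of leaf options.

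The decomposition tree of a series–parallel graph can be found in linear time [19]. It is an upgrade formula of linear size. Series compositions are sum nodes, and parallel compositions are min nodes with one free option and zero offsets.

A tree with node upgrades is also a formula of linear size. Each inner node $v$ is a min node with two options: cost $0$ with offsets $w$, and cost $c(v)$ with offsets $u$. Each leaf has the single option $(0,0)$.

**Theorem 2.** *Suppose that the option costs of an upgrade formula are nonnegative integer vectors of fixed dimension $d$, and that all plan costs lie in $\{0,\dots,W\}^d$ with $W=(m/\varepsilon)^{O(1)}$. In $\tilde O(k+m/\varepsilon^{3d})$ time one can compute a list of $\tilde O(\varepsilon^{-d})$ plans with the following property. For every plan, some listed plan has at least the same value and a cost within a factor $1+\varepsilon$, in both directions and in every coordinate.*

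**Proof.** Put $\lambda=\lceil\log m\rceil$, $\kappa=(4\lambda+2)(\lambda+1)$ and $\delta=\varepsilon/(2\kappa)$. Then $(1+\delta)^\kappa\le1+\varepsilon$ and $\rho=\tilde O(\varepsilon^{-d})$. Let $\Lambda$ be the sum of the absolute values of all lengths and offsets. No node ever has a value above $\Lambda$.

At every inner node, call one child with the largest subtree *heavy* and the others *light*. This divides the formula into heavy paths, and every root–leaf path meets at most $\lambda+1$ of them. We process the heavy paths from the bottom up. For the top node of each, we compute a list of at most $\rho$ plans.

(1) *Construction.* Let $v_1,\dots,v_L$ be a heavy path, written from top to bottom. The lists of its light children are already known. Define a chain as follows.

- For the leaf $v_L$, form a triple $(z,y,0)$ from each option $(z,y)$. Thin these in $h$ to obtain $S_L$.
- For a sum node $v_i$, let $S_i$ contain $(z,\Lambda,y)$ for each listed plan of its light child, where $z$ is the cost of that plan and $y$ its value.
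- For a min node $v_i$, treat each option separately. Let $z^\circ$ be its cost and $a^\circ$ the offset of the heavy child. Turn the list of each light child, with offset $a$, into triples $(z,a+y,0)$. The cap of a product of such triples is the least of their caps. Apply Theorem 1 to these lists and thin the result in $h$. For each surviving $(z,h,0)$, put $(z^\circ+z,h,a^\circ)$ into $S_i$. If there is no light child, put $(z^\circ,\Lambda,a^\circ)$ into $S_i$ instead.

A choice of $p_i\in S_i$ for all $i$ specifies a plan for the subtree of $v_1$. In that plan, $\operatorname{value}(v_L)=h(p_L)$ and

$$
\operatorname{value}(v_i)=\min\{h(p_i),\ x(p_i)+\operatorname{value}(v_{i+1})\}\qquad(i<L).
$$

By (1), the cost and value of the plan are the cost and cap of $p_1\cdots p_L$. Apply Theorem 1 to the chain and thin the result in $h$. This is the list of $v_1$.

(2) *Accuracy.* Call a list *$j$-good* if every plan of the subtree has a listed plan of $j$-close cost and at least the same value. Suppose that the lists of the light children are $j$-good, and take any plan for $v_1$.

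Replace its parts in the light subtrees by listed plans. Then replace its choices at each $v_i$ by a covering element of $S_i$. No value decreases. Each summand of the cost remains $(j+2\lambda+1)$-close to the original one, so the total does too.

The last application of Theorem 1 and the last thinning add another $2\lambda+1$. Hence the list of $v_1$ is $(j+4\lambda+2)$-good. By induction, the list of the root is $\kappa$-good.

(3) *Time.* Thinning the leaf options takes $\tilde O(k)$ time. All chains passed to Theorem 1 have total size $O(m\rho)$, so they take $O(m\rho^3\log(m\rho)\log m)$ time together. Any listed plan is recovered by following pointers. □

For real costs we first need an estimate of the optimum OPT. It is supplied by the bottleneck version of the problem, which is the discrete counterpart of the $l_\infty$ problem in [1].

> **Algorithm 2.** Approximating the cheapest plan of value at least $D$
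>
> 1. Find the least option cost $z_0$ such that some plan of value at least $D$ uses only options of cost at most $z_0$. If there is none, report infeasibility. If $z_0=0$, return such a plan.
> 2. Delete all options of cost above $mz_0$. Put $\mu=\varepsilon z_0/(3m)$ and replace each cost $z$ by $\lceil z/\mu\rceil$.
> 3. Apply Theorem 2 with $d=1$ and accuracy $\varepsilon/3$.
> 4. Among the listed plans of value at least $D$, return one of least rounded cost.

**Theorem 3.** *For an upgrade formula with nonnegative real costs, each of the following can be computed deterministically in $\tilde O(k+m/\varepsilon^3)$ time, provided that the corresponding problem is feasible.*

1. *A plan of value at least $D$ whose cost is at most $1+\varepsilon$ times the least cost of such a plan.*
2. *A plan of cost at most $(1+\varepsilon)M$ whose value is at least that of every plan of cost at most $M$.*

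*In particular, this holds for MCSPI and MSPI on series–parallel graphs. On trees with weighted Hamming costs on edges or on nodes, the time is $\tilde O(n/\varepsilon^3)$.*

**Proof.** (1) Given a bound on the option costs, one bottom-up pass finds the largest attainable value. Step 1 is therefore a binary search over the sorted costs. Clearly $z_0\le\mathrm{OPT}\le mz_0$, so Step 2 preserves an optimal plan. Rounded plan costs are $O(m^3/\varepsilon)$, and each ceiling can be found by binary search.

An optimal plan has rounded cost at most $\mathrm{OPT}/\mu+m$. By Theorem 2, the returned plan has value at least $D$ and true cost at most

$$
(1+\varepsilon/3)(\mathrm{OPT}+m\mu)\le(1+\varepsilon/3)^2\,\mathrm{OPT}\le(1+\varepsilon)\,\mathrm{OPT}.
$$

(2) The case $M=0$ takes one bottom-up pass. Otherwise, delete the options of cost above $M$, round with $\mu=\varepsilon M/(3m)$, and run Step 3. Return the best listed plan of rounded cost at most $(1+\varepsilon)M/\mu$. The same calculation shows that every plan of cost at most $M$ is matched in value by such a listed plan. □

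For Hamming costs, the bounds above give $O(m\varepsilon^{-3}\log^{11}(m/\varepsilon))$ time. We have not tried to reduce the logarithmic factors.

Continuous costs, convex or not, can be handled as well.

**Corollary 1.** *On a series–parallel graph, let $\ell_e(z)$ be the greatest length of $e$ obtainable at cost at most $z$, and suppose that it can be evaluated in constant time. Given $z_0>0$ with $z_0\le\mathrm{OPT}\le mz_0$, one can reach distance $D$ at cost at most $(1+\varepsilon)\mathrm{OPT}$ in $\tilde O(m/\varepsilon^3)$ time.*

**Proof.** Offer each edge the costs $0$ and $(\varepsilon z_0/m)(1+\varepsilon)^i$, $i\ge0$, up to the first one above $mz_0$. Then $k=\tilde O(m/\varepsilon)$. Rounding an optimal solution up to these costs gives total cost at most $(1+2\varepsilon)\mathrm{OPT}$. Apply Theorem 3 and rescale $\varepsilon$. □

For example, take the costs $(c(e)(\bar w(e)-w(e)))^p$ on a tree, for any $p>0$. The $p$-th power of the $l_\infty$ optimum computed in [1] is then a valid $z_0$, unless no upgrade is needed.

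The method also applies outside interdiction. Part 1 below may be compared with the $O(n^2\log n+n^2/\varepsilon)$ scheme of Gens and Levner [20].

**Corollary 2.**

1. *The minimum total weight of tardy jobs, for $n$ jobs on one machine without release dates, can be approximated within $1+\varepsilon$ in $\tilde O(n/\varepsilon^2)$ time.*
2. *On series–parallel networks with option lists, the cheapest choice of activity durations meeting a project deadline can be approximated within $1+\varepsilon$ in $\tilde O(k+m/\varepsilon^3)$ time. So can the cheapest choice of capacities admitting a given $s$–$t$ flow value.*

**Proof.** (1) Sort the jobs by due date $d_j\ge0$, and let $t_j$ and $c_j$ be their processing times and weights. Put

$$
S_j=\{(0,\ d_j-t_j,\ -t_j),\ (c_j,\ d_j,\ 0)\},
$$

where the first triple accepts job $j$. By (2), a product has nonnegative cap exactly when, for every $j$, the accepted jobs among the first $j$ take time at most $d_j$. This is the condition for all accepted jobs to be on time. Round as in Algorithm 2 and apply Theorem 1 with $N=2n$ and $\delta=\Theta(\varepsilon/\log n)$.

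(2) For the deadline problem, negate the durations. For the flow problem, use min nodes for series compositions and sum nodes for parallel compositions. Then apply Theorem 3. □

## 4. Minimum-Cost Shortest-Path Double Interdiction Problem on Trees with Weighted Hamming Distance

Let $Y$ be the set of leaves of a tree, and let $P_t$ be the path from the root to $t\in Y$. With Hamming costs, the double interdiction problem of [1] asks for a set $J$ of edges, or of nodes, to upgrade:

$$
(\mathrm{MCDSPIT}_H)\qquad\min c(J)\quad\text{s.t.}\quad\min_{t\in Y}\bar w(P_t)\ge D,\qquad\sum_{t\in Y}\bar w(P_t)\ge B.
$$

Let $\Gamma=B-\sum_{t\in Y}w(P_t)$ be the required increase of the sum. We assume $\Gamma>0$, since otherwise Theorem 3 applies.

**Theorem 4.** *For a feasible instance of $\mathrm{MCDSPIT}_H$, one can find in $\tilde O(n/\varepsilon^6)$ time an upgrade of cost at most $(1+\varepsilon)\mathrm{OPT}$ with*

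$$
\min_{t\in Y}\bar w(P_t)\ge D\qquad\text{and}\qquad\sum_{t\in Y}\bar w(P_t)\ge B-\varepsilon\Gamma.
$$

**Proof.** Upgrading an edge $e$ increases the sum by $u(e)-w(e)$ times the number of leaves below $e$. Call this its *gain*. The gain of a node is the total gain of the edges to its children. Gains are nonnegative and additive.

Let $z_0$ be the least number such that upgrading everything of cost at most $z_0$ satisfies both constraints. Then $z_0\le\mathrm{OPT}\le mz_0$, where $m=O(n)$ is the size of the formula. Round the costs as in Algorithm 2. Put $\nu=\varepsilon\Gamma/(3m)$, and give each option the second coordinate $\lfloor\min\{\text{gain},\Gamma\}/\nu\rfloor$. Apply Theorem 2 with $d=2$ and accuracy $\varepsilon/3$.

The second coordinate of an optimal plan is at least $\Gamma/\nu-m$. Some listed plan therefore has distance at least $D$, cost at most $(1+\varepsilon)\mathrm{OPT}$, and gain at least

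$$
\frac{1-\varepsilon/3}{1+\varepsilon/3}\,\Gamma\ge(1-\varepsilon)\Gamma.
$$

Return the cheapest listed plan that meets the two stated bounds. □

Some relaxation is unavoidable. The next proof uses reciprocals of primes, an idea from Wojtczak [21].

**Theorem 5.** *Unless P = NP, the problem $\mathrm{MCDSPIT}_H$ with edge upgrades has no FPTAS that satisfies both constraints.*

**Proof.** Take an instance $T_1,\dots,T_r$ of Exact Cover by 3-Sets [22]. Give the elements $i$ distinct primes $p_i>r$ of polynomial magnitude. Define

$$
\Delta_j=\sum_{i\in T_j}\frac1{p_i},\qquad D=\sum_i\frac1{p_i},\qquad q_j=\prod_{i\in T_j}p_i-1,\qquad c_j=(1+q_j)\Delta_j.
$$

The numbers $q_j$ and $c_j$ are polynomially bounded positive integers.

Suppose that a subfamily $J$ covers element $i$ exactly $n_i$ times. Then $\sum_{j\in J}\Delta_j=D$ means $\sum_i(n_i-1)/p_i=0$. This forces $p_i$ to divide $n_i-1$, and hence $n_i=1$. So the equality holds exactly when $J$ is an exact cover.

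Number the sets so that $q_1\ge\dots\ge q_r$. Take a path $e_1,\dots,e_r$ from the root, with $w(e_j)=0$, $u(e_j)=\Delta_j$ and cost $c_j$. Attach pendant edges at its non-root nodes so that exactly $q_j$ leaves lie below $e_j$. One pendant edge at the bottom has length $0$, and all others have length $D$. On pendant edges, $u=w$.

For an integer $K$, put $B=(q_1-2)D+K$. The two constraints become

$$
\sum_{j\in J}\Delta_j\ge D,\qquad\sum_{j\in J}q_j\Delta_j\ge K-D.
$$

Adding them gives $c(J)\ge K$, and equality forces $J$ to be an exact cover. Conversely, an exact cover $J$ is feasible for $K=c(J)$.

An FPTAS with $\varepsilon=1/(K+1)$ decides whether the optimum equals $K$. Trying every $K\le\sum_jc_j$ would solve Exact Cover by 3-Sets in polynomial time. □

## 5. Exact Solutions and Ladder Graphs

Theorem 1 with $\delta=0$ also gives an exact algorithm. Consider a series–parallel graph with positive integer Hamming costs of total $C$. Its *profile* is the nondecreasing sequence $F(0),\dots,F(C)$ of optimal distances for all budgets, extended as a constant beyond $C$.

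The $(\max,+)$-convolution of sequences $a$ and $a'$ has entries $\max_j(a_j+a'_{i-j})$. Alman and Vassilevska Williams [23] showed that, for sequences of $n$ polynomially bounded integers, it can be computed in $O(n^{2-\gamma})$ time for some constant $\gamma>0$. If the convolution algorithm is randomized, its calls are repeated to reduce the error, and the algorithm below is randomized too.

**Theorem 6.** *Suppose that the lengths are integers bounded by a polynomial in $C$, and that convolution of $n$ polynomially bounded integers takes $O(n^{2-\gamma})$ time, where $0<\gamma\le1$. Then the profile can be computed in $\tilde O(C^{2-\gamma/5})$ time. Conversely, convolution of length $n$ reduces in linear time to computing the profile of a series–parallel graph with $O(n)$ unit-cost edges.*

**Proof.** (1) The *weight* of a subgraph is its total cost. Choose the heavy paths of the decomposition tree by weight. The weights of their top nodes sum to $O(C\log C)$.

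Consider a heavy path of top weight $U$. If $U\le\sqrt C$, use the direct $O(U^2)$ recurrence. All such paths take $\tilde O(C^{3/2})$ time together. Otherwise put $b=\lceil U^{1/5}\rceil$. All distances are then polynomially bounded in $b$. We move up the path and maintain the current profile $F$.

First consider steps whose light child has weight $\ell>b$. A parallel step merges two sorted lists in $O(U)$ time. A series step takes $O(U\ell/b^2)$ convolutions of length $b$. Together these steps take $O(U^2b^{-\gamma})$ time.

Group the other steps into $O(U/b)$ batches of consecutive steps, each with total light weight at most $2b$. A light child of weight $\ell$ and profile $F^\circ$ gives a list of triples indexed by $0\le z\le\ell$. These are $(z,\Lambda,F^\circ(z))$ for a series step and $(z,F^\circ(z),0)$ for a parallel step. Theorem 1 with $\delta=0$ yields a cover $Q$ of the batch with $O(b^3)$ elements, in $\tilde O(b^3)$ time. Put

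$$
\Phi_z(y)=\max_{(z,h,x)\in Q}\min\{h,x+y\}.
$$

The profile after the batch is $i\mapsto\max_{z\le i}\Phi_z(F(i-z))$. The $O(b)$ functions $\Phi_z$ are continuous and piecewise linear with slopes $0$ and $1$. They have $O(b^3)$ breakpoints altogether.

Cut $F$ into blocks of $b$ consecutive entries. Since $F$ is nondecreasing, only $O(b^3)$ blocks have a breakpoint strictly between their first and last values. Compute the contribution of each such block directly, in $\tilde O(b^2)$ time.

On any other block, each $\Phi_z$ is a translation or a constant. The translations contribute a convolution of the block with their offsets. The constants contribute a convolution of a zero sequence with their values. Both have length $O(b)$, with a large negative number filling missing entries.

The time for all batches is

$$
\tilde O\Bigl(\frac Ub\bigl(b^5+Ub^{1-\gamma}\bigr)\Bigr)=\tilde O(U^{2-\gamma/5}).
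$$

Summing over the heavy paths proves the upper bound.

(2) By adding the same affine function of the index to both sequences, we may assume that they are nonnegative and nondecreasing. For $a_0\le\dots\le a_n$, take $n+1$ parallel unit-cost edges with $w=a_i$ and $u=a_n$. This bundle has profile $a$. Two such bundles in series have the convolution as their profile. □

A near-linear exact algorithm for profiles would thus give near-linear convolution.

Finally, we show that Theorem 3 fails on graphs only slightly more general than ours. A *ladder* consists of two internally disjoint undirected $s$–$t$ paths with equally many edges, called rails, and a rung between each pair of corresponding inner nodes. Ladders are outerplanar and have treewidth two.

**Theorem 7.** *Unless P = NP, the problem MCSPI has no FPTAS on ladders, even with unit Hamming costs.*

**Proof.** It is NP-complete to decide whether exactly $r$ of given integers $a_1,\dots,a_n$ sum to zero. This follows from Partition with equal cardinalities [22] by subtracting the mean and scaling.

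Put $\beta=1+\sum_j|a_j|$ and $H=2n\beta$. Column $j$ consists of the $j$-th edges of the two rails. Both have $w=0$. Their upgraded lengths are $H+a_j$ on the first rail and $H-a_j$ on the second. Every rung has fixed length $2\beta$. Let $D=rH$.

Suppose that $r$ of the numbers sum to zero, and upgrade both edges in their columns. Label each node by its distance from $s$ along its own rail. Both rails give $t$ the label $rH$, and the labels at the ends of a rung differ by at most $2\beta$. Hence the $s$–$t$ distance is $D$, at cost $2r$.

Conversely, suppose that at most $2r$ upgrades reach $D$. If fewer than $r$ columns were fully upgraded, a path could use an edge of length zero in every other column. Its length would be at most $(r-1)H+\beta+2(n-1)\beta<D$. So exactly $r$ columns are fully upgraded, and nothing else is. The rails then have lengths $rH\pm\sum a_j$, where the sum is over these columns. Both are at least $D$, so the sum is zero.

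An FPTAS with $\varepsilon=1/(2r+1)$ would distinguish the two cases. □

## 6. Conclusions and Further Research

Minimum-cost shortest-path interdiction with additive costs has a near-linear approximation scheme on series–parallel graphs, and also on trees with node upgrades. The required distance is never relaxed. The result rests on Lemma 1, which allows both the cap and the length of a chain to be kept exact in a cover of near-linear size. Our results are theoretical, and we report no computational experiments.

Two questions remain. The factor $\varepsilon^{-3}$ arises from three budgets, spent before, at and after the pivot, and we do not know whether it can be reduced. Theorem 7 also leaves open whether graphs of bounded treewidth admit an approximation scheme that reaches $D$ exactly and is polynomial for each fixed $\varepsilon$.
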